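# A Short Proof of the Separation Theorem for Weak Flow Cover Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Avella, Boccia, Mattia and Rossi proved that the Weak Flow Cover inequalities of the Capacitated Facility Location Problem can be separated in polynomial time by minimum cuts. Their proof passes through a binary program, a linear relaxation with additional variables, and the integrality of that relaxation. We replace these steps by one identity. At any point of the linear relaxation of the location problem, and for any selected facility, the capacity of a cut and the violation of the corresponding inequality add up to a constant. We also give short proofs that the inequalities are valid and that a violated one yields a Flow Cover inequality with at least the same violation.

*Keywords:* Facility Location, Weak Flow Cover, separation, minimum cut

## 1. Introduction

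In the *Capacitated Facility Location Problem* (CFLP), customers with known demands must be supplied from facilities of limited capacity. One pays for each facility that is opened and for each unit that is shipped, and looks for the cheapest plan. Cutting plane methods for the CFLP need valid inequalities that can be *separated*: given a fractional point, one must find a violated member of the family or conclude that there is none.

The *Flow Cover* (FC) inequalities go back to Padberg et al. (1985). Polyhedral studies of the CFLP are found in Leung and Magnanti (1989) and Aardal et al. (1995). Aardal (1998) separates the FC inequalities in polynomial time when the capacities are equal and the customer set is fixed. Avella et al. (2021) introduced the *Weak Flow Cover* (WFC) inequalities and proved that they can be separated without either restriction, by one minimum cut per facility. They also showed that a violated WFC inequality gives a violated FC inequality. We know of no other proof of their separation theorem.

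In this paper we prove that theorem by adding two equations. The right-hand side of a WFC inequality is a convex combination of a demand and a capacity. When it is written in this way, one sees that

$$\text{capacity of a cut}\;+\;\text{violation of its inequality}\;=\;\text{constant}.$$

Minimum cuts therefore correspond to inequalities of maximum violation. The argument uses no auxiliary program, relaxation or integrality theorem. It applies to arbitrary capacities and to every point of the linear relaxation of the CFLP.

The inequalities, the network and the algorithm below are those of Avella et al. (2021), and our Theorems 1–4 correspond to theirs with the same numbers. Comparing a set function directly with a cut capacity is a classical technique. See Hammer (1965) and Picard and Ratliff (1975), and, for the closely related selection problem, Rhys (1970) and Balinski (1970). Our contribution is the shorter derivation.

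In §2 we fix the notation. In §3 we prove validity, separation and the passage to FC inequalities. In §4 we compare the argument with the original one.

## 2. Problem formulation and known results

### 2.1. Mathematical formulation

Let $I$ be a set of $m$ facilities with rational capacities $C_i\ge 0$. Let $J$, disjoint from $I$, be a set of $n$ customers with rational demands $D_j\ge0$. The variable $y_i$ tells whether facility $i$ is open, and $f_{ij}$ is the amount that it sends to customer $j$. For $S\subseteq I$ and $K\subseteq J$ we write

$$C(S)=\sum_{i\in S}C_i,\qquad D(K)=\sum_{j\in K}D_j,\qquad f(S,K)=\sum_{i\in S}\sum_{j\in K}f_{ij}.$$

We omit the braces around singletons and put $x^+=\max\{x,0\}$.

Let $P$ be the set of points $(\mathbf y,\mathbf f)$ with $\mathbf y\in[0,1]^I$, $\mathbf f\ge \mathbf 0$ and

$$f(I,j)=D_j\qquad j\in J, \tag{1}$$

$$f(i,J)\le C_iy_i\qquad i\in I. \tag{2}$$

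The feasible solutions of the CFLP are the points of $P$ with $\mathbf y$ binary. The costs play no role here. Any relaxation obtained by adding inequalities, such as the variable upper bounds $f_{ij}\le D_jy_i$, is contained in $P$, so our results apply to its points too.

### 2.2. Known results

For $S\subseteq I$ and $K\subseteq J$, put $\lambda=C(S)-D(K)$. If $\lambda>0$, then $S$ is a *cover* of $K$, and the inequality

$$\mathrm{FC}(S,K):\qquad f(S,K)+\sum_{i\in S}(C_i-\lambda)^+(1-y_i)\le D(K) \tag{3}$$

is valid for the CFLP (Padberg et al., 1985; Aardal et al., 1995).

An *$(s,t)$-cut* of a directed graph is a partition of the nodes into a source side containing $s$ and a sink side containing $t$. Its capacity is the total capacity of the arcs that enter the sink side. In a graph with $N$ nodes and non-negative rational capacities, a minimum $(s,t)$-cut can be found in polynomial time, with $O(N^3)$ arithmetic operations (Goldberg and Tarjan, 1988). This is the only outside result used in our proofs, and it is needed only for the running time.

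## 3. Weak Flow Cover inequalities

For $h\in S\subseteq I$ and $K\subseteq J$, with $\lambda=C(S)-D(K)$ of any sign, the WFC inequality is

$$\mathrm{WFC}(S,K,h):\qquad f(S,K)\le (C_h-\lambda)y_h+C(S\setminus h). \tag{4}$$

Since $C_h-\lambda=D(K)-C(S\setminus h)$, it is the same as

$$f(S,K)\le y_h\,D(K)+(1-y_h)\,C(S\setminus h). \tag{5}$$

The *violation* of an inequality at a point is its left-hand side minus its right-hand side. The inequality is *violated* if this number is positive.

### 3.1. Validity and dominance

Form (5) explains why the inequalities are valid.

**Theorem 1.** *$\mathrm{WFC}(S,K,h)$ holds at every point of $P$ with $y_h\in\{0,1\}$. In particular, it is valid for the CFLP.*

*Proof.* For $y_h=1$, inequality (5) reads $f(S,K)\le D(K)$, which follows from (1). For $y_h=0$, it reads $f(S,K)\le C(S\setminus h)$, which follows from (2). □

Each WFC inequality is either redundant or dominated by an FC inequality.

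**Theorem 2.** *If $\lambda\le0$, then $\mathrm{WFC}(S,K,h)$ holds on all of $P$. If $\lambda>0$, then at every point of $P$ its violation is at most that of $\mathrm{FC}(S,K)$.*

*Proof.* By (2) we have $f(S,K)\le C_hy_h+C(S\setminus h)$, which implies (4) when $\lambda\le0$. For the second claim, the violation of (5) equals

$$f(S,K)+(C_h-\lambda)(1-y_h)-D(K).$$

The middle term is at most the term $i=h$ of the sum in (3), and the other terms of that sum are non-negative. □

### 3.2. Separation by minimum cuts

Fix $(\bar{\mathbf y},\bar{\mathbf f})\in P$ and $h\in I$. The network $G_h$ has node set $\{s,t\}\cup(I\setminus h)\cup J$. For $i\in I\setminus h$ and $j\in J$, its arcs and their capacities are

$$s\ \xrightarrow{\ (1-\bar y_h)C_i\ }\ i\ \xrightarrow{\ \ \bar f_{ij}\ \ }\ j\ \xrightarrow{\ (1-\bar y_h)D_j\ }\ t .$$

To a pair $(S,K)$ with $h\in S\subseteq I$ and $K\subseteq J$ we associate the cut with sink side $\{t\}\cup(S\setminus h)\cup K$. Every $(s,t)$-cut arises from exactly one pair. Let $\operatorname{cap}(S,K)$ be the capacity of this cut, and let $\operatorname{viol}(S,K)$ be the violation of $\mathrm{WFC}(S,K,h)$ at $(\bar{\mathbf y},\bar{\mathbf f})$. We can now prove the main result.

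**Theorem 3.** *Let $(\bar{\mathbf y},\bar{\mathbf f})\in P$ and $h\in I$. For every pair $(S,K)$ with $h\in S$,*

$$\operatorname{cap}(S,K)+\operatorname{viol}(S,K)=(1-\bar y_h)D(J). \tag{6}$$

*Hence the minimum $(s,t)$-cuts of $G_h$ give exactly the inequalities of maximum violation among the WFC inequalities with selected facility $h$. These are violated if and only if the minimum capacity is less than $(1-\bar y_h)D(J)$. At rational points of $P$, the whole WFC family can be separated in polynomial time.*

*Proof.* The arcs entering the sink side go from $I\setminus S$ to $K$, from $s$ to $S\setminus h$, and from $J\setminus K$ to $t$. This and (5) give

$$
\begin{array}{rllll}
\operatorname{cap}(S,K)&=&\bar f(I\setminus S,K)&+\ (1-\bar y_h)\,C(S\setminus h)&+\ (1-\bar y_h)\,D(J\setminus K),\\[2pt]
\operatorname{viol}(S,K)&=&\bar f(S,K)&-\ (1-\bar y_h)\,C(S\setminus h)&-\ \bar y_h\,D(K).
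\end{array}
$$

Add the two lines. The flows sum to $D(K)$ by (1), and the middle terms cancel. What remains is $(1-\bar y_h)\big(D(K)+D(J\setminus K)\big)$, which proves (6).

The right-hand side of (6) does not depend on $(S,K)$, so minimizing the capacity maximizes the violation. One minimum cut for each $h\in I$ therefore separates the family, with $O(m(m+n)^3)$ arithmetic operations in total. □

### 3.3. Obtaining violated Flow Covers

The minimum cut is not constrained to produce a cover. The next theorem shows that it does produce one whenever it finds a violated inequality.

**Theorem 4.** *If a point of $P$ violates $\mathrm{WFC}(S,K,h)$, then $S$ is a cover of $K$, and the point violates $\mathrm{FC}(S,K)$ by at least as much.*

*Proof.* The first part of Theorem 2 forces $\lambda>0$, and the second part then applies. □

By Theorem 1, facilities with $\bar y_h\in\{0,1\}$ can be skipped. We thus recover the procedure of Avella et al. (2021).

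> **Algorithm 1.** Input: a rational point $(\bar{\mathbf y},\bar{\mathbf f})\in P$.
>
> For each $h\in I$ with $0<\bar y_h<1$:
>
> 1. Compute a minimum $(s,t)$-cut of $G_h$, and let $(S,K)$ be its pair.
> 2. If $C(S)>D(K)$ and $\mathrm{FC}(S,K)$ is violated, output $\mathrm{FC}(S,K)$.

By Theorems 3 and 4, the algorithm runs in polynomial time and outputs a violated FC inequality whenever some WFC inequality is violated. For the full FC family it remains a heuristic.

## 4. Comparison with the original proof

### 4.1. The statement

Avella et al. (2021) state their Theorem 3 as follows: a minimum cut of $G_h$ solves the binary program $\mathrm{SepWFC}(\bar{\mathbf y},\bar{\mathbf f},h)$, namely

$$\min\Big\{\sum_{i,j}\bar f_{ij}w_{ij}+(1-\bar y_h)\Big(\sum_i C_iu_i-\sum_j D_jv_j\Big)\;:\;w_{ij}\ge v_j-u_i,\ \ \mathbf u,\mathbf v,\mathbf w\text{ binary}\Big\},$$

where $i$ ranges over $I\setminus h$ and $j$ over $J$.

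We did not need this program for separation, but that form of the statement follows at once. Let $\mathbf u$ and $\mathbf v$ be the incidence vectors of $S\setminus h$ and $K$. Since $\bar{\mathbf f}\ge\mathbf 0$, an optimal choice of $\mathbf w$ is $w_{ij}=(v_j-u_i)^+$. The objective value is then

$$\bar f(I\setminus S,K)+(1-\bar y_h)\big(C(S\setminus h)-D(K)\big)=\operatorname{cap}(S,K)-(1-\bar y_h)D(J),$$

so a minimum cut gives an optimal solution.

Our statements differ in two details from the version of their paper available to us.

- Their proof gives $D(J)$ as the threshold for the cut capacity. The factor $1-\bar y_h$ is needed, because the cut with sink side $\{t\}$ always has capacity $(1-\bar y_h)D(J)$, whether or not any inequality is violated. Their algorithm tests the violation directly and does not use the threshold.
- Their passage from WFC to FC inequalities does not check the condition $\lambda>0$, which the definition of $\mathrm{FC}(S,K)$ requires. Theorem 4 supplies it.

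### 4.2. The argument

The original proof first rewrites the WFC inequality in terms of the flow from $I\setminus S$. It encodes the choice of $(S,K)$ by the program above, which has $mn+m-1$ binary variables. It then adds $m+n-1$ variables and relaxes the result to a linear program. Finally, it identifies this with the linear programming formulation of the minimum cut problem, invokes the existence of an integer optimum, and transfers that optimum back to the binary program.

The proof in §3.2 uses only the definition of a cut and the demand equations (1). It never leaves the finite set of pairs $(S,K)$, so no question of integrality arises. Both proofs rely on a minimum cut algorithm for the running time, but here the correctness of the reduction needs no result from network flow theory or linear programming.

## 5. Conclusions

The separation theorem for Weak Flow Cover inequalities follows from identity (6), which is obtained by adding the capacity of a cut to the violation of its inequality. The identity holds for all cuts, optimal or not. Thus, at any point of $P$, every cut of $G_h$ with capacity $(1-\bar y_h)D(J)-\varepsilon$, where $\varepsilon>0$, gives a WFC inequality violated by exactly $\varepsilon$ and an FC inequality violated by at least $\varepsilon$.
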